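# Decentralized Gradient Descent on Large Noisy Networks: Critical Dimensions and Budget Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The budget that decentralized gradient descent (DGD) needs to reach error $\varepsilon$ over noisy links was recently bounded by a multiple of $\mathrm{DNR}/\varepsilon^4$, where DNR is the gradient-Diversity-to-Network-connectivity Ratio. On rings and grids, this bound diverges with the number of agents. We ask what the budget really is on large networks, when the objectives are drawn or placed at random and the noise is not coherent across agents. For every topology, we determine the minimum budget over all stepsize schedules, up to constants, through an integral of the heat trace of the network. In spectral dimension $m$, its order is $\varepsilon^{-8/m}$ for $m<4$, $\varepsilon^{-2}\ln^2(1/\varepsilon)$ for $m=4$, and $\varepsilon^{-2}$ for $m>4$, independently of the network size. We also determine the minimum budget of monotone schedules on vertex-transitive networks. They are order-optimal exactly when $m<2$. For planar networks whose weights follow a path-loss law, the critical path-loss exponent is three.

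## I. Introduction

Sensor fields and robot swarms often fit one model to data held by many devices. With $N$ agents, the task is to find

$$x^\star=\arg\min_{x\in\mathbb R^d}\frac1N\sum_{i=1}^N f_i(x),$$

where only agent $i$ knows $f_i$. DGD [2] does so by combining local gradient steps with averaging among neighbors. When the links are noisy, every averaging step also injects error.

Michelusi [1] posed the problem of reaching accuracy $\varepsilon$ at minimum communication and computation cost. That work minimizes an error bound stage by stage. Its final regime costs order $\sigma_c^2\,\mathrm{DNR}/\varepsilon^4$, where $\sigma_c^2$ is the communication-noise variance and the DNR is proportional to the inverse square of the spectral gap.

The experiment in [1] draws the objectives independently and places them on a ring. With only 50 agents, its DNR already exceeds $10^6$. At fixed accuracy per agent, the budget bound grows as $N^4$. Yet an agent on a long ring should not need to hear from the far side, since nearby objectives already form a representative sample. This suggests a question: *what is the budget complexity when the network is so large that the DNR is effectively infinite?*

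We answer this question with matching upper and lower bounds. Table I gives the result for networks of spectral dimension $m$, which include the ring ($m=1$) and the $m$-dimensional torus.

**Table I.** Order of the minimum number of iterations for $N\gtrsim\varepsilon^{-2}$. The bound of [1] has order $N^{4/m}\varepsilon^{-4}$.

| Spectral dimension | All schedules | Monotone schedules |
|---|---|---|
| $m<2$ | $\varepsilon^{-8/m}$ | $\varepsilon^{-8/m}$ |
| $m=2$ | $\varepsilon^{-4}$ | $\varepsilon^{-4}\ln(1/\varepsilon)$ |
| $2<m<4$ | $\varepsilon^{-8/m}$ | $\varepsilon^{-2-4/m}$ |
| $m=4$ | $\varepsilon^{-2}\ln^2(1/\varepsilon)$ | $\varepsilon^{-3}\sqrt{\ln(1/\varepsilon)}$ |
| $m>4$ | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ |

### A. Related Work

For DGD with communication noise, error rates at or near $t^{-1/4}$ are proved in [3]–[5], and [1] derives the corresponding budget bounds. *All of these guarantees deteriorate as the spectral gap closes.*

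Several consensus rounds per gradient step were used in [6], and [7] allocates such rounds under a budget by optimizing an upper bound. Both works assume noiseless links. Our optimal schedule uses the same alternation, together with the consensus-only mode that [1] defines but does not analyze.

For noisy averaging on a fixed graph, decreasing gains are studied in [8], [9], and a faster protocol that is not of DGD form is given in [10]. On large lattices, the stationary disagreement stays bounded only above dimension two [11]. That phenomenon underlies our threshold at $m=2$. The threshold at $m=4$ for general schedules comes instead from optimizing the transient.

The spectral dimension was used in place of the spectral gap in [12], for noiseless gossip of independent values. Analyses of decentralized SGD that use the whole spectrum appear in [13], [14]. *These works do not include communication noise, which is the dominant cost here.*

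Finally, piecewise quadratic objectives were used in [15], [16] to turn the fluctuations of Local SGD into bias. We borrow this device for our lower bound on monotone schedules.

### B. Contributions

- We solve the budget problem of [1], up to constants, on every sufficiently large network with exchangeable objectives and incoherent noise (Theorem 1).
- We solve the same problem for monotone schedules on every vertex-transitive network, for all network sizes and noise levels (Theorem 2).
- We derive Table I and apply it to path-loss networks. We also show that $O(\varepsilon^{-8})$ iterations suffice on every large connected network whose link weights are bounded below.

Sec. II states the model, and Sec. III bounds the error of a given schedule. Sec. IV gives the budget theorems, which Sec. V evaluates on specific networks. Sec. VI concludes. All proofs are in the appendices.

### C. Notation

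Bold lowercase vectors stack one block per agent, and $N\times N$ matrices act on them blockwise. We write $\|\mathbf z\|_{\rm rms}^2=\mathbb E\|\mathbf z\|^2/N$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the condition number $\kappa$ and may change from line to line. The symbols $\lesssim$ and $\asymp$ hide such constants.

## II. System Model and Budget Formulation

Let $\mathbf W$ be the mixing matrix and $\mathbf\Delta=\mathbf I-\mathbf W$. The DGD recursion of [1] is

$$\mathbf x_{t+1}=\mathbf x_t-\gamma_t\mathbf\Delta\mathbf x_t+\gamma_t\boldsymbol\epsilon_{c,t}-\eta_t\big(\nabla f(\mathbf x_t)+\boldsymbol\epsilon_{g,t}\big).\tag{1}$$

Here $\nabla f$ stacks the local gradients, and $\boldsymbol\epsilon_{c,t}$ and $\boldsymbol\epsilon_{g,t}$ are the communication and gradient noises. There are three operating modes:

- **Local SGD** ($\gamma_t=0$), with cost $b_g$;
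- **Consensus** ($\eta_t=0$), with cost $b_c$;
- **Full DGD** ($\eta_t,\gamma_t>0$), with cost $b_{\rm dgd}\ge\max\{b_g,b_c\}$.

The error is $E_t=\|\mathbf x_t-\mathbf x^\star\|_{\rm rms}$, where $\mathbf x^\star=\mathbf 1\otimes x^\star$. We measure error, heterogeneity and noise per agent, whereas [1] uses network totals. The ratio $\sigma_c^2\mathrm{DNR}/\varepsilon^4$ is the same under both conventions.

### A. Assumptions

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu>1$. The tuple $(f_1,\dots,f_N)$ is random and exchangeable, and $\|\nabla f(\mathbf x^\star)\|_{\rm rms}\le\zeta$. All agents start from a common deterministic point, and $E_0\le D$.

Exchangeability holds for i.i.d. objectives. It also holds for any fixed list of objectives assigned to the agents in uniformly random order.

We rescale the objectives so that $L+\mu=2$. Thus $\mu=1-\delta$ and $L=1+\delta$, with $\delta=(\kappa-1)/(\kappa+1)$.

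**Assumption 2.** $\mathbf W$ is symmetric, nonnegative and doubly stochastic, and its graph is connected. The eigenvalues of $\mathbf\Delta$ satisfy $0=\ell_1<\ell_2\le\dots\le\ell_N\le1/2$.

The bound on $\ell_N$ can always be arranged by replacing $\mathbf W$ with $(3\mathbf I+\mathbf W)/4$ and $\boldsymbol\epsilon_{c,t}$ with $\boldsymbol\epsilon_{c,t}/4$. This amounts to dividing $\gamma_t$ by four; see also Remark 1.

**Assumption 3.** Let $\mathcal F_t$ be generated by the objectives and the noises before time $t$. Given $\mathcal F_t$, both noises have mean zero, and

$$\big[\mathbb E[\epsilon_{c,i,t}^\top\epsilon_{c,j,t}\mid\mathcal F_t]\big]_{i,j}\preceq\sigma_c^2\mathbf I,\qquad \big[\mathbb E[\epsilon_{g,i,t}^\top\epsilon_{g,j,t}\mid\mathcal F_t]\big]_{i,j}\preceq\sigma_g^2\mathbf I.$$

Exchangeability and Assumption 3 are stronger than the hypotheses of the theory in [1]. Both hold in its experiment, including its quantization model with covariance proportional to $\mathbf W^2$.

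### B. Definitions

A *schedule* is a deterministic sequence $(\eta_t,\gamma_t)_{t<T}$ in $[0,1/2]^2$. This is the stepsize range adopted for Full DGD in [1]. A schedule *achieves* $\varepsilon$ if $E_T\le\varepsilon$ for all objectives and noises satisfying Assumptions 1 and 3. For the given $\mathbf W$, let $B(\varepsilon)$ be the minimum total cost of such a schedule.

A schedule is *monotone* if $\eta_t$ is nonincreasing and $\gamma_t$ is nonincreasing from its first nonzero value onward. The three benchmark schedules of [1] are monotone. So is its multi-stage schedule, once the Local-SGD stepsize is capped at $1/2$. Let $T_{\rm mon}(\varepsilon)$ be the minimum length of a monotone schedule that achieves $\varepsilon$.

We use two spectral averages and the corresponding heat traces:

$$\langle\varphi\rangle=\frac1N\sum_{k=1}^N\varphi(\ell_k),\qquad\langle\varphi\rangle_\perp=\frac1{N-1}\sum_{k=2}^N\varphi(\ell_k),$$

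$$p(u)=\langle e^{-2u\ell}\rangle,\qquad q(u)=\langle e^{-2u\ell}\rangle_\perp .$$

Both traces are decreasing, and $e^{-u}\le q(u)\le p(u)\le q(u)+1/N$. Our central quantities are

$$\tau(\varepsilon)=\min\{u\ge0:\zeta^2q(u)\le\varepsilon^2\},\qquad A(\varepsilon)=\int_0^{\tau(\varepsilon)}\!\sqrt{p(u)}\,du,\qquad\boxed{\Psi(\varepsilon)=\frac{\sigma_c^2A(\varepsilon)^2}{\varepsilon^2}.}$$

The time $\tau(\varepsilon)$ is the amount of diffusion that averages the heterogeneity down to $\varepsilon$. We will show that $\Psi(\varepsilon)$ is the number of noisy rounds needed to carry out that diffusion.

## III. Single-Stage Error Analysis

For a given schedule, define

$$H_{s,t}=\sum_{j=s}^{t-1}\eta_j,\qquad\Gamma_{s,t}=\sum_{j=s}^{t-1}\gamma_j,\qquad K_{s,t}(\ell)=\prod_{j=s}^{t-1}(1-\eta_j-\gamma_j\ell).$$

Since $e^{-2x}\le1-x\le e^{-x}$ on $[0,3/4]$,

$$e^{-2(H_{s,t}+\ell\Gamma_{s,t})}\le K_{s,t}(\ell)\le e^{-(H_{s,t}+\ell\Gamma_{s,t})}.\tag{2}$$

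Let $r_t(\ell)=\sum_{s<t}\eta_sK_{s+1,t}(\ell)$, and define the *fluctuation level* $S_t\ge0$ by

$$S_t^2=\zeta^2\langle r_t^2\rangle_\perp+\sigma_g^2\sum_{s<t}\eta_s^2\langle K_{s+1,t}^2\rangle+\sigma_c^2\sum_{s<t}\gamma_s^2\langle K_{s+1,t}^2\rangle.\tag{3}$$

The three terms account for heterogeneity, gradient noise and communication noise. The next two lemmas show that $S_t$ controls the worst-case error from both sides.

**Lemma 1.** *Every schedule satisfies*

$$E_T\le E_0\prod_{t<T}(1-\mu\eta_t)+(\kappa+1)\max\{S_t:\ t=T\text{ or }\eta_t>0\}.$$

*The same bound holds for any stage of a schedule, with time counted from the start of that stage.*

*Proof.* See Appendix A.

We call $\mathbf W$ *vertex-transitive* if any agent can be mapped to any other by a permutation that preserves $\mathbf W$.

**Lemma 2.** *If a schedule achieves $\varepsilon$, then*

$$H_{0,T}\ge\tfrac12\ln(D/\varepsilon),\qquad S_T\le\varepsilon.\tag{4}$$

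*If $\mathbf W$ is vertex-transitive, then also*

$$\delta\sum_{t<T}\eta_tK_{t+1,T}(0)\,S_t\le\sqrt{2\pi}\,\varepsilon.\tag{5}$$

*Proof.* See Appendix B.

By (5), the fluctuations must be small on average at the times when the final gradients are evaluated. Otherwise they create a common bias that later consensus rounds cannot remove.

This suggests a stage made of one gradient step followed by a block of consensus rounds. Noise injected early in the block is averaged over many agents, while noise injected late is not. The consensus stepsize should therefore be proportional to $1/\sqrt{p(u)}$, where $u$ is the diffusion time that remains.

**Lemma 3.** *Let $a,\sigma_c>0$ and $\sigma_g\le\min\{\zeta,a\sqrt N\}$. There is a stage, consisting of one Local-SGD step followed by $J$ consensus rounds, such that*

$$E_{\rm end}\le(1-\mu/2)E_{\rm start}+2(\kappa+1)a,\qquad J\le2\Psi(a)+\frac\zeta a\big(2A(a)+1\big).$$

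*Proof.* See Appendix C.

## IV. Multi-Stage Budget Complexity

### A. Budget complexity of arbitrary schedules

**Theorem 1.** *Let $\varepsilon\le D/3$.*

*(a) Every schedule that achieves $\varepsilon$ computes gradients in at least $\ln(D/\varepsilon)$ iterations and communicates in at least $\Psi(6\varepsilon)$ iterations.*

*(b) Suppose that $\varepsilon\le\min\{\zeta,\sigma_c^2/\zeta\}$ and $\sigma_g\le\min\{\zeta,c\varepsilon\sqrt N\}$. Then some schedule achieves $\varepsilon$ with at most $C\ln(D/\varepsilon)$ Local-SGD steps, at most $C\Psi(c\varepsilon)$ consensus rounds, and no Full-DGD steps.*

*Under the conditions of (b), it follows that*

$$\tfrac12\Big[b_g\ln\tfrac D\varepsilon+b_c\Psi(6\varepsilon)\Big]\le B(\varepsilon)\le C\Big[b_g\ln\tfrac D\varepsilon+b_c\Psi(c\varepsilon)\Big].$$

*Proof.* See Appendix D.

If $\sigma_g>\zeta$, part (b) can be applied with $\zeta$ increased to $\sigma_g$. On a large network, gradient noise is therefore not a separate bottleneck. The diffusion that removes heterogeneity removes it as well.

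**Remark 1 (Larger stepsizes).** Suppose we drop the bound $\ell_N\le1/2$ and allow the whole stability range of [1], namely $0\le\gamma_t\le1$ and $0\le\eta_t\le1-\gamma_t\ell_N/2$. At least $c\,\Psi\big(C(1+\zeta/\sigma_c)\varepsilon\big)$ communication rounds are still needed, as shown in Appendix D.

### B. Budget complexity of monotone schedules

For a stepsize ratio $\Lambda=\gamma/\eta$, let

$$Q(\Lambda)=\langle(1+\Lambda\ell)^{-2}\rangle_\perp,\qquad R(\Lambda)=\langle(1+\Lambda\ell)^{-1}\rangle,$$

and define

$$\boxed{\Psi_{\rm mon}(\varepsilon)=\min_{\Lambda\ge0:\ \zeta^2Q(\Lambda)\le\varepsilon^2}\Big\{\Lambda+\frac{(\sigma_g^2+\sigma_c^2\Lambda^2)R(\Lambda)}{\varepsilon^2}\Big\}.}$$

**Theorem 2.** *Let $\mathbf W$ be vertex-transitive and $\varepsilon\le e^{-20}D$. For all $\zeta,\sigma_g,\sigma_c\ge0$,*

$$c\Big[\ln\tfrac D\varepsilon+\Psi_{\rm mon}(C\varepsilon)\Big]\le T_{\rm mon}(\varepsilon)\le C\Big[\ln\tfrac D\varepsilon+\Psi_{\rm mon}(c\varepsilon)\Big].$$

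*The upper bound does not require vertex-transitivity, and it is attained with a constant consensus stepsize.*

*Proof.* See Appendix E.

The logarithm and the three terms of $\Psi_{\rm mon}$ correspond to the four bottlenecks of [1]. Theorem 2 also locates the quartic regime. For fixed $\mathbf W$ and $\Lambda\to\infty$, we have $Q(\Lambda)\sim\langle\ell^{-2}\rangle_\perp/\Lambda^2$ and $R(\Lambda)\to1/N$. Hence, for $\zeta,\sigma_c>0$,

$$\Psi_{\rm mon}(\varepsilon)\sim\frac{\sigma_c^2\zeta^2\langle\ell^{-2}\rangle_\perp}{N\varepsilon^4}\qquad(\varepsilon\to0).$$

This term comes from noise in the network average, so it is a finite-size effect. It is at least $N$ times smaller than the expression $\sigma_c^2\zeta^2/(\ell_2^2\varepsilon^4)$ that governs the bound of [1].

## V. Budget Complexity of Large Networks

In this section, we fix $\kappa$, $D,\zeta,\sigma_c>0$ and $\sigma_g\ge0$, and give every mode unit cost. Constants may depend on these parameters and on the network family, but not on $N$, $d$ or $\varepsilon$.

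A family of networks has *spectral dimension* $m>0$ if

$$\ell_k\asymp\Big(\frac{k-1}N\Big)^{2/m},\qquad k=2,\dots,N.\tag{6}$$

**Corollary 1.** *Consider a family of spectral dimension $m$, and let $\varepsilon\le c$ and $N\ge C\varepsilon^{-2}$. Then $B(\varepsilon)$ has the order listed under "All schedules" in Table I. If the networks are vertex-transitive, $T_{\rm mon}(\varepsilon)$ has the order listed under "Monotone schedules".*

*Proof.* See Appendix F, which also verifies (6) for the two examples below.

**1) Rings and tori.** The $m$-dimensional torus has spectral dimension $m$. The ring therefore requires order $\varepsilon^{-8}$ iterations.

The exponent has a simple intuition. Each agent must average over $\varepsilon^{-2}$ others, which takes diffusion time $\tau\asymp\varepsilon^{-4}$. Spreading this over $T$ rounds injects variance $\tau^2/T$ per agent. Spatial averaging reduces it to $\varepsilon^2\tau^2/T$, so $T$ must have order $\tau^2$.

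In three dimensions, the optimal order is $\varepsilon^{-8/3}$, while monotone schedules need $\varepsilon^{-10/3}$. Tori of equal side length have comparable spectral gaps in every fixed dimension. Hence the per-agent DNR and the noise levels do not determine the budget exponent.

**2) Path-loss networks.** In over-the-air DGD [5], the weights are set by path loss. Place the agents on a two-dimensional torus, and let $w_{ij}$ be proportional to $\operatorname{dist}(i,j)^{-\alpha}$ for $i\ne j$. The spectral dimension is $4/(\alpha-2)$ for $2<\alpha<4$, and it is $2$ for $\alpha>4$. Under Assumption 3, Corollary 1 gives

$$B(\varepsilon)\asymp\begin{cases}\varepsilon^{-2},&2<\alpha<3,\\ \varepsilon^{-2}\ln^2(1/\varepsilon),&\alpha=3,\\ \varepsilon^{-2(\alpha-2)},&3<\alpha<4,\\ \varepsilon^{-4},&\alpha>4.\end{cases}$$

For $3<\alpha<4$, monotone schedules need order $\varepsilon^{-\alpha}$.

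Finally, expanders and rings are the extreme cases.

**Corollary 2.** *Let $\varepsilon\le c$ and $N\ge C\varepsilon^{-2}$. If the links of weight at least a fixed $w>0$ connect the network, then*

$$\varepsilon^{-2}\lesssim B(\varepsilon)\lesssim\varepsilon^{-8}.$$

*If $\ell_2$ is bounded away from zero, then $B(\varepsilon)\asymp\varepsilon^{-2}$.*

*Proof.* See Appendix F.

## VI. Concluding Remarks

With exchangeable objectives and incoherent noise, the budget of DGD remains bounded as a spatial network grows, and the heat trace determines its order. Dimension two marks the point where monotone schedules stop being order-optimal. Above dimension four, the topology no longer affects the order of the budget.

The results have three limits. The lower bounds concern recursion (1) with deterministic, network-wide stepsizes, not algorithms with additional state. The dependence on $\kappa$ is not optimized. Below the accuracy $\sigma_g/\sqrt N$, Theorem 1(a) remains valid, but we prove matching bounds only for monotone schedules.

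## Appendix A: Proof of Lemma 1

Let $\mathbf g=\nabla f(\mathbf x^\star)$. Since $x^\star$ is a symmetric function of the objectives, the blocks $g_i$ are exchangeable. They also sum to zero, so

$$[\mathbb E\,g_i^\top g_j]_{i,j}=\|\mathbf g\|_{\rm rms}^2\,\frac N{N-1}\Big(\mathbf I-\frac{\mathbf 1\mathbf 1^\top}N\Big).$$

Hence $\|\varphi(\mathbf\Delta)\mathbf g\|_{\rm rms}^2\le\zeta^2\langle\varphi^2\rangle_\perp$ for every function $\varphi$. Likewise, Assumption 3 gives $\|\varphi(\mathbf\Delta)\boldsymbol\epsilon_{c,t}\|_{\rm rms}^2\le\sigma_c^2\langle\varphi^2\rangle$, and similarly for $\boldsymbol\epsilon_{g,t}$.

Define a linear process, driven by the same noises as (1), by $\mathbf y_0=\mathbf 0$ and

$$\mathbf y_{t+1}=\big((1-\eta_t)\mathbf I-\gamma_t\mathbf\Delta\big)\mathbf y_t-\eta_t\mathbf g-\eta_t\boldsymbol\epsilon_{g,t}+\gamma_t\boldsymbol\epsilon_{c,t}.$$

Unrolling gives

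$$\mathbf y_t=-r_t(\mathbf\Delta)\mathbf g-\sum_{s<t}\eta_sK_{s+1,t}(\mathbf\Delta)\boldsymbol\epsilon_{g,s}+\sum_{s<t}\gamma_sK_{s+1,t}(\mathbf\Delta)\boldsymbol\epsilon_{c,s}.\tag{7}$$

Noises at different times are orthogonal. The squared norms of the three terms in (7) are therefore bounded by the three terms in (3), and $\|\mathbf y_t\|_{\rm rms}\le\sqrt3S_t\le2S_t$.

The remainder $\mathbf e_t=\mathbf x_t-\mathbf x^\star-\mathbf y_t$ satisfies

$$\mathbf e_{t+1}=\big((1-\eta_t)\mathbf I-\gamma_t\mathbf\Delta\big)\mathbf e_t-\eta_t\big[\nabla f(\mathbf x_t)-\mathbf g-(\mathbf x_t-\mathbf x^\star)\big].\tag{8}$$

The matrix in (8) has norm $1-\eta_t$. Since $\mu=1-\delta$ and $L=1+\delta$, the map $x\mapsto\nabla f_i(x)-x$ is $\delta$-Lipschitz. The bracket thus has norm at most $\delta\|\mathbf e_t+\mathbf y_t\|$, and

$$\|\mathbf e_{t+1}\|_{\rm rms}\le(1-\mu\eta_t)\|\mathbf e_t\|_{\rm rms}+2\delta\eta_tS_t.$$

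We iterate this bound, using $\sum_t\eta_t\prod_{j>t}(1-\mu\eta_j)\le1/\mu$ and $2\delta/\mu=\kappa-1$. Adding $\|\mathbf y_T\|_{\rm rms}\le2S_T$ proves the lemma. The argument uses only the norm of the initial error, so it applies to any stage. ∎

## Appendix B: Proof of Lemma 2

We use scalar instances. They extend to any $d$ by adding noiseless quadratic coordinates started at their minimum.

First take $f_i(x)=\mu x^2/2$, no noise, and initial point $D$. Then

$$\varepsilon\ge D\prod_t(1-\mu\eta_t)\ge De^{-2H_{0,T}},$$

which is the first claim in (4).

For the other claims, let $\mathbf x_0=\mathbf 0$. Let $\mathbf g$ be centered Gaussian with covariance $\zeta^2\frac N{N-1}(\mathbf I-\mathbf 1\mathbf 1^\top/N)$. Let all noise entries be independent centered Gaussians with variances $\sigma_c^2$ and $\sigma_g^2$, independent of $\mathbf g$. By (7), $\mathbf y_t$ is centered Gaussian and $\|\mathbf y_t\|_{\rm rms}=S_t$.

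For $f_i(x)=x^2/2+g_ix$, we have $x^\star=0$ and $\mathbf x_t=\mathbf y_t$. Hence $S_T\le\varepsilon$.

To prove (5), take

$$f_i(x)=\tfrac12x^2+\tfrac\delta2x|x|+g_ix.$$

Its curvature is $\mu$ for $x<0$ and $L$ for $x>0$, and again $x^\star=0$. With entrywise absolute values, (8) gives

$$\mathbf y_t-\mathbf x_t=\delta\sum_{s<t}\eta_sK_{s+1,t}(\mathbf\Delta)|\mathbf x_s|.\tag{9}$$

Each factor of $K_{s+1,t}(\mathbf\Delta)$ equals $(1-\eta_j-\gamma_j)\mathbf I+\gamma_j\mathbf W$, which has nonnegative entries. Thus $\mathbf y_t-\mathbf x_t$ is entrywise nonnegative.

Let $M_t=\frac1N\sum_i\mathbb E|x_{i,t}|$ and $\beta_t=-\frac1N\sum_i\mathbb E\,x_{i,t}$, so that $\beta_t\le M_t$. Since $\mathbb E\mathbf y_t=\mathbf 0$, averaging (9) yields

$$\beta_t=\frac1N\sum_i\mathbb E|y_{i,t}-x_{i,t}|=\delta\sum_{s<t}\eta_sK_{s+1,t}(0)M_s.\tag{10}$$

By vertex-transitivity, every $y_{i,t}$ has variance $S_t^2$. Therefore

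$$\sqrt{2/\pi}\,S_t=\frac1N\sum_i\mathbb E|y_{i,t}|\le M_t+\beta_t\le2M_t.$$

Substituting $M_s\ge S_s/\sqrt{2\pi}$ into (10), and using $\beta_T\le M_T\le\varepsilon$, gives (5). ∎

## Appendix C: Proof of Lemma 3

Write $\tau=\tau(a)$ and $A=A(a)$. If $a\ge\zeta$, then $\tau=0$ and we take $J=0$. Otherwise, let $\theta=a^2/(\sigma_c^2A)$ and $u_0=0$, and define

$$\bar\gamma_j=\min\Big\{\frac\theta{\sqrt{p(u_j)}},\ \frac12,\ \tau-u_j\Big\},\qquad u_{j+1}=u_j+\bar\gamma_j,$$

until $u_J=\tau$. The stage performs one Local-SGD step with $\eta=1/2$. It then performs consensus rounds with stepsizes $\bar\gamma_{J-1},\dots,\bar\gamma_0$, in this order.

Since $\ell_N\le1/2$, we have $p(u)\ge e^{-1/2}p(u_j)$ on $[u_j,u_{j+1}]$. Hence

$$\sum_j\bar\gamma_j\sqrt{p(u_j)}\le e^{1/4}A\le2A.\tag{11}$$

**Number of rounds.** By (11), the first entry of the minimum is active at most $2A/\theta=2\Psi(a)$ times. The second is active at most $2\tau$ times, and the third at most once. On $[0,\tau]$ we have $p\ge q\ge a^2/\zeta^2$, so $\tau\le\zeta A/a$. Together with $1\le\zeta/a$, this gives the bound on $J$.

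**Error.** At the only gradient step, the fluctuation level is $S_0=0$. At the end of the stage, (2) and (11) give

$$S_{\rm end}^2\le\frac{\zeta^2q(\tau)+\sigma_g^2p(\tau)}4+\sigma_c^2\sum_j\bar\gamma_j^2p(u_j)\le\frac{3a^2}4+2a^2\le4a^2.$$

Here we used $\bar\gamma_j\sqrt{p(u_j)}\le\theta$ and $\sigma_g^2p(\tau)\le\zeta^2q(\tau)+\sigma_g^2/N\le2a^2$. Lemma 1 completes the proof. ∎

## Appendix D: Proofs of Theorem 1 and Remark 1

**Part (a).** The bound on gradient steps follows from (4) and $\eta_t\le1/2$.

Inequality (4) also gives $H_{0,T}\ge1/2$. Let $s_0$ be the last time with $H_{s_0,T}\ge1/2$, and put $\Gamma=\Gamma_{s_0,T}$. For $s\ge s_0$ we have $H_{s+1,T}<1/2$, so (2) gives

$$K_{s+1,T}(\ell)\ge e^{-1}e^{-2\ell\Gamma_{s+1,T}}.$$

All terms of $r_T$ are nonnegative, so $r_T(\ell)\ge e^{-2\ell\Gamma}/(2e)$. Since $S_T\le\varepsilon$, the first term of (3) yields $\zeta^2q(2\Gamma)\le4e^2\varepsilon^2\le(6\varepsilon)^2$. Thus $2\Gamma\ge\tau(6\varepsilon)$.

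Let $n_c$ be the number of iterations with $\gamma_t>0$. The last term of (3), the Cauchy–Schwarz inequality and the monotonicity of $p$ give

$$\begin{aligned}n_c\varepsilon^2&\ge\frac{\sigma_c^2}{e^2}\,n_c\sum_{s\ge s_0}\gamma_s^2\,p(2\Gamma_{s+1,T})\ge\frac{\sigma_c^2}{e^2}\Big(\sum_{s\ge s_0}\gamma_s\sqrt{p(2\Gamma_{s+1,T})}\Big)^2\\&\ge\frac{\sigma_c^2}{e^2}\Big(\int_0^\Gamma\sqrt{p(2u)}\,du\Big)^2\ge\frac{\sigma_c^2A(6\varepsilon)^2}{4e^2}.\end{aligned}\tag{12}$$

Hence $n_c\ge\Psi(6\varepsilon)$. The lower bound on $B(\varepsilon)$ follows because $b_{\rm dgd}\ge(b_g+b_c)/2$.

**Part (b).** Define

$$\rho=1-\frac\mu4,\qquad\varepsilon_k=\varepsilon\rho^{-k},\qquad a_k=c\,\varepsilon_k,\qquad c=\frac\mu{8(\kappa+1)}.$$

Let $k_0$ be the smallest integer with $\varepsilon_{k_0}\ge D$, so that $k_0\le C\ln(D/\varepsilon)$. For $k=k_0-1,\dots,0$, run the stage of Lemma 3 with $a=a_k$. Since

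$$(1-\mu/2)\varepsilon_{k+1}+2(\kappa+1)a_k\le(1-\mu/4)\varepsilon_k+(\mu/4)\varepsilon_k=\varepsilon_k,$$

this schedule achieves $\varepsilon$.

We have $A(a_k)\le A(a_0)$. Summing geometric series, the number of consensus rounds is at most

$$C\Big[\Psi(a_0)+\frac\zeta{a_0}\big(A(a_0)+1\big)\Big].$$

Since $a_0\le\zeta/2$ and $p(u)\ge q(u)\ge e^{-u}$, we have $\tau(a_0)\ge\ln4$ and

$$A(a_0)\ge\int_0^{\ln4}e^{-u/2}\,du=1.\tag{13}$$

The hypothesis on $\varepsilon$ gives $\zeta/a_0\le\sigma_c^2/a_0^2$. The number of consensus rounds is therefore at most $C\Psi(a_0)$. ∎

**Proof of Remark 1.** The first instance of Appendix B gives $\varepsilon\ge D(1-H_{0,T})$, so $s_0$ still exists.

Now use the Gaussian instance with $f_i(x)=\mu x^2/2+g_ix$. Its error is given by (3), with the factors of $K$ replaced by $1-\mu\eta_j-\gamma_j\ell$. In the stability range these factors have modulus at most $1-\mu\eta_j$, so $|r_t|\le1/\mu$.

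Let $t_1$ be the last time with $\gamma_t>\delta/4$. If there is no such time, every factor is at least $\delta/2$, and the proof of (a) applies with different constants. Otherwise, every factor after $t_1$ is at least $\delta/2$, so the lower bound in (2) holds there with $C$ in place of $2$. The noise injected at time $t_1$ gives

$$\langle K_{t_1+1,T}^2\rangle\le C\varepsilon^2/\sigma_c^2.\tag{14}$$

- If $t_1<s_0$, the terms of $r_T$ with $s\le t_1$ sum to $r_{t_1+1}K_{t_1+1,T}$. By (14), deleting them changes $\zeta\langle r_T^2\rangle_\perp^{1/2}$ by at most $C\zeta\varepsilon/\sigma_c$. The remaining terms sum to at least $ce^{-C\ell\Gamma}$.
- If $t_1\ge s_0$, replace $s_0$ by $t_1+1$. Then (14) directly gives $q(C\Gamma)\le C\varepsilon^2/\sigma_c^2$.

In both cases $C\Gamma\ge\tau\big(C(1+\zeta/\sigma_c)\varepsilon\big)$. The argument in (12) then proves the claim. ∎

## Appendix E: Proof of Theorem 2

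**Upper bound.** Let $a=\varepsilon/(3(\kappa+1))$, and let $\Lambda$ attain $\Psi_{\rm mon}(a)$. Put $n=2+2\Psi_{\rm mon}(a)$, and use $\gamma=\Lambda/n\le1/2$ throughout.

In a stage with constant $\eta$, summing the geometric series in (3) gives

$$S_t^2\le\bar S(\eta)^2:=\zeta^2\Big\langle\frac{\eta^2}{(\eta+\gamma\ell)^2}\Big\rangle_\perp+(\eta^2\sigma_g^2+\gamma^2\sigma_c^2)\Big\langle\frac1{\eta+\gamma\ell}\Big\rangle.$$

At $\eta=1/n$,

$$\bar S(1/n)^2=\zeta^2Q(\Lambda)+\frac{(\sigma_g^2+\sigma_c^2\Lambda^2)R(\Lambda)}n\le2a^2.$$

For $\eta\ge1/n$ the denominators only increase, so $\bar S(\eta)\le n\eta\,\bar S(1/n)$.

For $k=\lceil\log_2(D/\varepsilon)\rceil-1,\dots,0$, use $\eta=\min\{1/2,2^k/n\}$ for $\lceil2/(\mu\eta)\rceil$ iterations. By Lemma 1, this stage takes an error of at most $2^{k+1}\varepsilon$ to an error of at most

$$e^{-2}2^{k+1}\varepsilon+\sqrt2(\kappa+1)2^ka\le2^k\varepsilon.$$

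The schedule is monotone, and its length is at most $C(\ln(D/\varepsilon)+n)$.

**Lower bound.** Consider a monotone schedule that achieves $\varepsilon$. By (4), $T\ge\ln(D/\varepsilon)$ and $H_{0,T}\ge10$.

*Step 1: Windows and good times.* Define the *mass* of a set $I$ of times as $\sum_{t\in I}\eta_t$. Working backward from $T-1$, choose consecutive intervals $I_1<I_2<I_3<I_4$, each with mass in $[2,5/2]$. Write $\Gamma_j=\sum_{t\in I_j}\gamma_t$. Comparing with $I_4$, monotonicity gives $\eta_t\ge2/T$ at all times before $I_4$.

On the four intervals, $K_{t+1,T}(0)\ge e^{-20}$. Thus (5) gives $\sum_{t\in I_j}\eta_tS_t\le C_0\varepsilon$, where $C_0=e^{20}\sqrt{2\pi}/\delta$. Let

$$G_j=\{t\in I_j:\ t\ge1,\ S_t\le C_0\varepsilon\}.$$

By Markov's inequality, $G_j$ has mass at least $2-1-\frac12=\frac12$.

*Step 2: A pair-counting bound.* For every eigenvalue $\ell$, we claim that

$$\sum_{s,t\in G_j,\ s\le t}\eta_s\eta_tK_{s,t}(\ell)^2\ge\frac c{1+\ell\Gamma_j}.\tag{15}$$

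The points $\ell\Gamma_{0,t}$, $t\in G_j$, lie in an interval of length $\ell\Gamma_j$. Split this interval into at most $1+\ell\Gamma_j$ cells of length at most one. If $s\le t$ fall in the same cell, (2) gives $K_{s,t}^2\ge e^{-14}$. The left side of (15) is therefore at least $e^{-14}/2$ times the sum of the squared cell masses. By the Cauchy–Schwarz inequality, that sum is at least $1/(4(1+\ell\Gamma_j))$.

*Step 3: Heterogeneity and gradient noise.* Let $j\in\{1,3\}$ and $t\in G_j$. Since $\eta_{s-1}\ge\eta_s$ and $0\le K_{s,t}\le1$,

$$r_t=\sum_{s=1}^t\eta_{s-1}K_{s,t}\ge\sum_{s\in G_j,\,s\le t}\eta_sK_{s,t}^2,\qquad\sum_{s=1}^t\eta_{s-1}^2K_{s,t}^2\ge\frac2T\sum_{s\in G_j,\,s\le t}\eta_sK_{s,t}^2.$$

Multiply both inequalities by $\eta_t$, sum over $t\in G_j$, and apply (15). For the first, Minkowski's inequality gives

$$\zeta\sqrt{Q(\Gamma_j)}\le C\sum_{t\in G_j}\eta_tS_t\le C\varepsilon.$$

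For the second, averaging over the spectrum gives

$$\frac{\sigma_g^2R(\Gamma_j)}T\le C\sum_{t\in G_j}\eta_tS_t^2\le C\varepsilon^2.$$

In particular, both bounds hold at $\Lambda=\min\{\Gamma_1,\Gamma_3\}$.

*Step 4: Communication noise.* Choose $t\in G_2$. By monotonicity, every nonzero $\gamma_s$ with $s<t$ is at least $\Gamma_3/T\ge\Lambda/T$. Keeping only the times $s<t$ in $I_1\cup I_2$, and using (2) and $\Gamma_1\ge\Lambda$, we get

$$\sum_{s<t}\gamma_s^2K_{s+1,t}^2\ge\frac{c\Lambda}T\int_0^\Lambda e^{-4\ell u}\,du\ge\frac{c\Lambda^2}{T(1+4\ell\Lambda)}.$$

Since $S_t\le C_0\varepsilon$, it follows that $\sigma_c^2\Lambda^2R(\Lambda)/T\le C\varepsilon^2$.

Finally, $\Lambda\le T/2$. Thus $\Lambda$ is feasible in the definition of $\Psi_{\rm mon}(C\varepsilon)$, and its objective value is at most $CT$. ∎

## Appendix F: Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** By (6), comparing sums with integrals gives $q(u)\lesssim(1+u)^{-m/2}$ for all $u$, and

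$$p(u)\asymp q(u)\asymp(1+u)^{-m/2},\qquad0\le u\le N^{2/m}.$$

For $N\ge C\varepsilon^{-2}$, it follows that $\tau(\varepsilon)\le N^{2/m}$ and $\tau(\varepsilon)\asymp\varepsilon^{-4/m}$. Hence

$$A(\varepsilon)\asymp\int_0^{\tau(\varepsilon)}(1+u)^{-m/4}\,du\asymp\begin{cases}\varepsilon^{1-4/m},&m<4,\\ \ln(1/\varepsilon),&m=4,\\ 1,&m>4.\end{cases}$$

Theorem 1 now gives the order of $B(\varepsilon)$. For its upper bound, we replace $\zeta$ by $\max\{\zeta,\sigma_g\}$.

For monotone schedules, consider $2\le\Lambda\le N^{2/m}$ if $m<4$, and $2\le\Lambda\le N$ if $m\ge4$. The same comparison gives

$$Q(\Lambda)\asymp\begin{cases}\Lambda^{-m/2},&m<4,\\ \Lambda^{-2}\ln\Lambda,&m=4,\\ \Lambda^{-2},&m>4,\end{cases}\qquad R(\Lambda)\asymp\begin{cases}\Lambda^{-m/2},&m<2,\\ \Lambda^{-1}\ln\Lambda,&m=2,\\ \Lambda^{-1},&m>2.\end{cases}$$

The smallest feasible ratio $\Lambda_\varepsilon$ thus has order $\varepsilon^{-4/m}$ for $m<4$, order $\varepsilon^{-1}\sqrt{\ln(1/\varepsilon)}$ for $m=4$, and order $\varepsilon^{-1}$ for $m>4$. In each case it lies in the stated range.

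The function $\Lambda^2R(\Lambda)$ is increasing, and it is at least $\Lambda$ for $\Lambda\ge2$. Hence $\Psi_{\rm mon}(\varepsilon)\asymp\Lambda_\varepsilon^2R(\Lambda_\varepsilon)/\varepsilon^2$, and Theorem 2 gives the order of $T_{\rm mon}(\varepsilon)$. ∎

**The examples.** For translation-invariant weights $w_z$ on a torus of side $n$, the eigenvalues of $\mathbf\Delta$ are

$$\ell(\omega)=\sum_zw_z\big(1-\cos(\omega^\top z)\big),$$

where the coordinates of $\omega$ are multiples of $2\pi/n$ in $(-\pi,\pi]$. Nearest-neighbor weights give $\ell(\omega)\asymp\|\omega\|^2$.

For the planar path-loss weights, split the sum at $\|z\|=1/\|\omega\|$. This gives $\ell(\omega)\lesssim\|\omega\|^{\min\{\alpha-2,2\}}$ for $\alpha\neq4$. The terms with $\|z\|\le\max\{1,1/\|\omega\|\}$ give the matching lower bound. In both examples, ordering the frequencies by norm yields (6).

**Proof of Corollary 2.** The lower bound follows from Theorem 1(a) and (13), applied at $6\varepsilon$.

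For the upper bound, we use an eigenvalue estimate of the type proved in [17]. Let $\mathbf P$ project onto the eigenvectors numbered $2,\dots,k$, and let $v\ne0$ lie in its range. Then $v$ has entries of both signs. Join an entry of largest modulus to an entry of opposite sign by a simple path of links of weight at least $w$. Summing the increments of $v_i|v_i|$ along this path gives

$$\|v\|_\infty^2\le\sum_{\rm path}|v_i-v_j|\,(|v_i|+|v_j|)\le2\|v\|\sqrt{v^\top\mathbf\Delta v/w}\le2\sqrt{\ell_k/w}\,\|v\|^2.$$

Taking $v$ to be the $i$th column of $\mathbf P$ shows that $P_{ii}\le2\sqrt{\ell_k/w}$. Summing over $i$ gives $\ell_k\ge\frac w4\big(\frac{k-1}N\big)^2$.

Consequently $q(u)\lesssim(1+u)^{-1/2}$ and $\tau(\varepsilon)\lesssim\varepsilon^{-4}$, so

$$A(\varepsilon)\lesssim\tau(\varepsilon)^{3/4}+\tau(\varepsilon)/\sqrt N\lesssim\varepsilon^{-3}.$$

If $\ell_2\ge c$, then $q(u)\le e^{-2cu}$ and $A(\varepsilon)\lesssim1+\ln(1/\varepsilon)/\sqrt N\lesssim1$. Theorem 1(b) gives both upper bounds. ∎
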